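# Safe Approximation of Kolmogorov Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation of Kolmogorov complexity ($K$) is $b$-safe if an error of $k$ bits has probability $O(b^{-k})$. Bloem et al. constructed a computable safe approximation for sufficient model classes, with no bound on its running time. We replace sufficiency by a necessary and sufficient condition, and then determine when safety is possible in polynomial time. For every computable $b\in(1,2]$, all efficiently samplable sources have efficient $b$-safe approximations if and only if incompressibility can be certified with error exponent $1/(1-\log b)$. At the optimal base $b=2$ this means errorless certification, and the estimate for every string $x$ from a source $p$ then lies, with high probability, between $K(x)-O(1)$ and $-\log p(x)+O(1)$. We apply the result to the information distance between dependent strings.

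---

No algorithm comes close to the Kolmogorov complexity of every string, but an algorithm may come close on nearly everything a given source produces. Bloem, Mota, de Rooij, Antunes and Adriaans [1] call an approximation *safe* if its error has an exponential tail. Their main theorem [1, Th. 3] gives a computable safe approximation for every *sufficient* model class: an enumerable set of machines which halt on every infinite input sequence. The algorithm sums over programs, and the authors leave the treatment of expensive model classes to later work.

Two lines of research have since produced polynomial-time estimates of $K$. Ilango, Ren and Santhanam [3], building on Impagliazzo and Levin [4], characterize one-way functions by the hardness of approximating $K$ on samplable sources. Their estimates fail with an inverse polynomial probability which does not fall with the size of the error, so they need not be safe.

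Hirahara's worst-case to average-case reductions [5,6] start from an *errorless* algorithm for time-bounded complexity. Their probabilistic version [7], with the coding theorem of [8], gives estimates for every string, at a loss of $O(\log n)$ bits. This loss also violates safety. Liu and Pass [9] recently removed the gap for time-bounded complexity at thresholds close to the length of the string; see [10, Sect. 1.4] for an overview. Safety needs constant precision at all thresholds together. The two lines can be patched together, as in Lemma 6 below, but only at a loss in the base of the exponential.

We find the exact requirement for each base. It rests on two notions:

- A *cover of order $\alpha$* is a function which rarely falls far below the probabilities of the source. Order $\infty$ is ordinary domination.
- A *certifier of order $\alpha$* is an efficient test which declares half of all strings incompressible. The strings that pass although they can be quickly decoded from $k$ fewer bits make up a fraction $O(2^{-\alpha k})$ of all strings.

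We first show that a computable function is $b$-safe exactly when it defines a cover of order $\alpha=1/(1-\log b)$ (Th. 1). This holds for arbitrary machines and contains [1, Th. 3]. Our main result is that polynomial-time $b$-safe approximation is equivalent to certification of the same order (Th. 2). We then treat whole model classes (Th. 3) and information distance (Th. 4).

## 1 Machines, Sources and Tests

**Machines** Logarithms are binary. $K$ is prefix complexity, so $\sum_x2^{-K(x\mid n)}\le1$. We use the coding theorem [2]: if $\mu_n$ is lower semicomputable uniformly in $n$ and $\sum_x\mu_n(x)=O(1)$, then $K(x\mid n)\le-\log\mu_n(x)+O(1)$. A *code-length function* is a function $f$ with $\sum_x2^{-f(x)}\le1$. We write $\mu(E)=\sum_{x\in E}\mu(x)$, and $\langle\cdot,\cdot\rangle$ for the Cantor pairing.

Throughout, $b\in(1,2]$ is a computable real, and
$$\gamma=\log b,\qquad \alpha=\frac1{1-\gamma}\in(1,\infty].$$
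We read $2^{-\infty}$ as $0$. Constants may depend on $b$ and on the machines involved, but never on $n$, $k$ or the data.

**Sources** A Turing machine fed with random bits is a *model*. It samples a lower semicomputable semimeasure. An *ensemble* is a sequence $p=(p_n)$, where $p_n$ is the distribution of $S(1^n,\sigma)\in\{0,1\}^{\ell}$ for uniform $\sigma\in\{0,1\}^t$. Here $\ell=\ell(n)\ge1$ and $t=t(n)\ge1$ are polynomially bounded, and $S,\ell,t$ are computable in time polynomial in $n$. Algorithms for ensembles receive $1^n$. We often drop the index.

**Tests** *Efficient* means probabilistic polynomial time. A *test* is an efficient algorithm which answers yes or no. It *accepts* an input if it says yes with probability at least $2/3$, and *rejects* it if this probability is at most $1/3$. It may do neither.

When a test serves as a subroutine we take a majority vote, so that its error on accepted and rejected inputs is at most $0.01$, or exponentially small if needed. Given an efficient experiment and constants $\theta_0<\theta_1$, repeated trials give a test that separates success probabilities at most $\theta_0$ from those at least $\theta_1$.

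A random affine map over $\mathrm{GF}(2)$ is described by uniformly random bits and has pairwise independent values. We use two published results.

**Fact 1 (leftover hash lemma [13])** *Let $x$ be uniform on $X\subseteq\{0,1\}^\ell$, and let $g$ be an independent random affine map to $s$ bits. Then $(g,g(x))$ is within statistical distance $\frac12\sqrt{2^s/|X|}$ of uniform.*

**Fact 2 ([12,13], infinitely-often form)** *Suppose that for every polynomial-time generator from $m$ to $m^2$ bits, some efficient algorithm distinguishes its output from uniform with advantage $1/4$ for all large $m$. Let $\varphi_n$ be a polynomial-time family of functions on polynomially many bits, and let $\delta$ be an inverse polynomial. Then some efficient algorithm, for every $n$, finds a preimage of $\varphi_n(w)$ with probability at least $1-\delta(n)$ over uniform $w$ and its own coins.*

## 2 Certifying Incompressibility

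Fix a universal machine $V$ for plain programs which simulates $T$ steps of any given machine in $O(T\log T)$ steps, using a constant-length prefix [14]. A string $z$ of length $L$ is *$k$-compressible* if $V(w,L)=z$ within $L^2$ steps for some $w$ with $|w|\le L-k$. There are fewer than $2^{L-k+1}$ such strings.

**Definition 1** *A* certifier of order $\alpha$ *is a test $D(z,k)$ such that, for some constant $c$ (the* slack*) and all integers $c<k\le L$:*

1. *$D(\cdot,k)$ accepts at least half of the strings of length $L$;*
2. *$D(\cdot,k)$ rejects all but at most $2^{L-\alpha(k-c)}$ of the $k$-compressible strings of length $L$.*

The test which always says yes would meet this definition with $\alpha=1$. At the other extreme, order $\infty$ asks for a test that accepts half of all strings and rejects every string compressible by more than a constant. This is errorless average-case easiness of the kind studied in [5].

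**Example 1** The $3$-compressible strings form a language in NP of density below $1/4$. Suppose $\mathrm{DistNP}\subseteq\mathrm{AvgP}$. Then a polynomial-time algorithm decides this language without mistakes, giving up on at most a quarter of the strings of each length. Accepting the strings it declares to be outside the language gives a certifier of order $\infty$.

## 3 Safe Approximation

**Definition 2** *A function $f$ is* $b$-safe from above *against $p$ if, for some $c$ and all $n,k$,*
$$p_n\big(f_n(x)-K(x\mid n)\ge k\big)\le c\,b^{-k}.$$
*It is* $b$-safe *if the same holds for the absolute error. An* estimator *is an efficient algorithm with integer output. For an estimator, the probability includes its coins. Against a single model, the index $n$ is omitted.*

The one-sided notion is that of [1]. For a computable code-length function the two notions agree, since $f\ge K-O(1)$.

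**Definition 3** *A positive function $q$* covers $p$ with order $\alpha$ *if, for some $c\ge1$, all $n$ and all $k\ge c$,*
$$p_n\big(p_n(x)>2^kq_n(x)\big)\le c\,2^{-(\alpha-1)k}.$$

Safety can be expressed without mentioning $K$.

**Theorem 1** *Let the $p_n$ be uniformly lower semicomputable semimeasures, let the $f_n$ be uniformly computable, and put $q_n=2^{-f_n}$. The following are equivalent:*

1. *$f$ is $b$-safe from above against $p$.*
2. *For some $c$, all $n$ and all sets $E$, we have $p_n(E)\le c\,q_n(E)^\gamma$.*
3. *$q$ covers $p$ with order $\alpha$.*

*The same holds without the index. The implications $3\Rightarrow2\Rightarrow1$ need no computability.*

*Proof.* $2\Rightarrow1$. The set $E=\{x:f_n(x)-K(x\mid n)\ge k\}$ has $q_n(E)\le2^{-k}$.

$1\Rightarrow2$. Suppose that 2 fails. For each $j\ge1$ there are then an index $n_j$ and a finite set $E_j$ with $p_{n_j}(E_j)>2^jq_{n_j}(E_j)^\gamma$. This condition is computably enumerable, so such a pair can be computed from $j$. Apply the coding theorem to
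$$\mu_n(x)=\sum_{j\,:\,n_j=n,\ x\in E_j}\frac1{j(j+1)}\,\frac{q_n(x)}{q_n(E_j)}.$$
For $n=n_j$ and every $x\in E_j$ it gives
$$f_n(x)-K(x\mid n)\ge-\log q_n(E_j)-2\log(j+1)-O(1).$$
By safety, $p_n(E_j)=O\big((j+1)^{2}q_n(E_j)^\gamma\big)$. For large $j$ this contradicts the choice of $E_j$.

$2\Rightarrow3$. The set $E=\{p>2^kq\}$ has $q(E)\le2^{-k}p(E)$, so $p(E)\le c\,2^{-\gamma k}p(E)^\gamma$. If $\gamma<1$, this gives $p(E)\le c^\alpha2^{-(\alpha-1)k}$. If $\gamma=1$, it gives $p(E)=0$ once $2^k>c$.

$3\Rightarrow2$. We may assume $0<q(E)<1$. For $k\ge c$ we have $p(E)\le2^kq(E)+c\,2^{-(\alpha-1)k}$. The choice $k=c-\alpha^{-1}\log q(E)$ gives $p(E)\le(2^c+c)\,q(E)^\gamma$. □

Condition 2 has the form of the usual change-of-measure bound for Rényi divergence [16]. The idea that the first bad instance has a short description is familiar from [15].

Thus an arbitrary set of models has a computable $b$-safe code-length function if and only if one positive computable semimeasure covers each of its members with order $\alpha$. In a sufficient class, the models are uniformly computable probability distributions $p_1,p_2,\dots$. The semimeasure $2^{-2|x|-2}+\sum_i2^{-i-1}p_i(x)$ covers them with order $\infty$, which recovers [1, Th. 3].

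The theorem also shows that a computable $f$ is $2$-safe from above only if $f(x)\le-\log p(x)+O(1)$ for *every* $x$. Smaller bases are available for models that no computable semimeasure dominates.

**Example 2** Let $b<2$ and $q(x)=2^{-|x|}/((|x|+1)(|x|+2))$. For each $j=\langle e,i\rangle$, wait until the $e$-th partial computable integer function is defined on all strings of length $j$. If this happens, let $x_j$ be its first maximizer there, and set $p(x_j)=c\,q(x_j)^\gamma$. For small rational $c>0$, this defines a lower semicomputable semimeasure.

The weights decrease geometrically, so condition 2 holds and $-\log q$ is $b$-safe. On the other hand, any computable code-length function $f$ has $\lceil f(x_j)\rceil\ge j$ for infinitely many $j$. Since $K(x_j)=O(\log j)$ and $p(x_j)\ge b^{-j}/\mathrm{poly}(j)$, no such $f$ is safe with a base above $b$.

## 4 A Safe, Efficient Approximation of K

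By Theorem 1, our task is to compute a cover. Lemmas 1–4 assume a certifier $D$ of order $\alpha$.

The first step recognizes the strings above one probability threshold. It combines hashing into the sampler's coins [11,8] with hashing of the instance, as in [6,7]. All parameters are encoded in string lengths, which keeps the loss constant.

**Lemma 1** *For every ensemble $p$ there are a constant $a$ and a test $A_{s,k}$, running in time polynomial in $n+s+k$, such that for all integers $s\ge0$ and $k>a$:*

1. *$A_{s,k}$ rejects all but at most $7\cdot2^s$ strings of length $\ell$;*
2. *$A_{s,k}$ accepts all but at most $2^{s-\alpha(k-a)}$ of the strings with $p(x)\ge2^{k-s}$.*

*Proof.* If $k>s$, reject everything. Otherwise let $L=(\langle n,s\rangle+2)^d$ for a large constant $d$. Draw affine maps $h:\{0,1\}^s\to\{0,1\}^t$ and $g:\{0,1\}^\ell\to\{0,1\}^s$, and a uniform padding string $\rho$ such that
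$$z(x)=\rho\,h\,g\,g(x)$$
has length $L$. Let $I$ be the set of $s$-bit strings that start with $k-5$ zeros.

Suppose that $x=S(1^n,h(i))$ for some $i\in I$. Given $L$, we can compute $z(x)$ from $\rho\,h\,g$ followed by the last $s-k+5$ bits of $i$. Indeed, $L$ determines $n$, $s$ and the lengths of $\rho,h,g$, and padding the remainder with zeros restores $i$.

This takes time $O(L\log L)+\mathrm{poly}(n+s)$, where the polynomial does not depend on $d$. For large $d$, the machine $V$ therefore finishes within $L^2$ steps, except for finitely many pairs $(n,s)$. We take $a$ larger than $5$ and than all exceptional $s$. So $z(x)$ is $(k-c_1)$-compressible, for a constant $c_1$. We also take $a\ge c+c_1+3$, where $c$ is the slack of $D$.

Let $\theta(x)$ be the probability that the subroutine $D(z(x),k-c_1)$ says yes. Let $A_{s,k}$ accept if $\theta(x)\le0.2$ and reject if $\theta(x)\ge0.3$.

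For part 1, let $X$ be the set of strings not rejected. The subroutine says yes with probability at least $0.49$ on a uniform string, and with probability below $0.3$ on $z(x)$ for $x$ uniform in $X$. Fact 1 gives $0.19\le\frac12\sqrt{2^s/|X|}$, so $|X|\le7\cdot2^s$.

For part 2, let $B$ be the set of strings with $p(x)\ge2^{k-s}$ that are not accepted. Then $|B|\le2^{s-k}$. Fix $x\in B$. Over the choice of $(\rho,h,g)$:

- $D$ fails to reject $z(x)$ with probability at least $0.19$.
- The number of $i\in I$ with $S(1^n,h(i))=x$ has mean at least $32$ and variance at most its mean. It is zero with probability at most $1/32$.
- Another element of $B$ has the same image under $g$ with probability at most $2^{-k}\le1/32$.

So with probability above $1/8$, the string $z(x)$ is $(k-c_1)$-compressible, is not rejected, and arises from no other element of $B$. There are $2^{L-s}$ triples $(\rho,h,g)$. Hence $|B|\,2^{L-s}/8\le2^{L-\alpha(k-c_1-c)}$, which proves part 2. □

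These tests alone do not give safety. If we assign weight $2^{-s}$ to the strings that pass at level $s$, each level may contribute a constant total weight. Normalizing over all levels then costs $\log n$ bits. We must reduce the number of wrong answers by a factor as large as the number of levels.

We begin by making the source nearly uniform, using the probability estimates of [4,19].

**Lemma 2**† *For every ensemble $p$ and inverse polynomial $\varepsilon$, there is an efficient algorithm $R$ with values in $\{1,\dots,2^t\}$ such that $R(x)\le2^tp(x)\le(1+\varepsilon)R(x)$ with probability at least $1-\varepsilon$, over $x\sim p$ and the coins of $R$.*

† A dagger marks results proved in the appendix.

Fix $p$, put $M=(t+\ell+2)^2$, and take $R$ with $\varepsilon\le1/(100M)$. Let $R$ use coins $\omega\in\{0,1\}^r$, and put $N=2^{t+r}$. By adding unused coins we ensure $N\ge100M$.

To *extend* a string $x$, draw $\omega$ uniformly, and let $u$ be a uniform $(t+M)$-bit integer reduced modulo $R(x;\omega)$. The result is $y=(x,\omega,u)$, a string of $\ell+r+t$ bits. Its probability $\pi(y\mid x)$ can be computed exactly in polynomial time, and lies within a factor $1\pm2^{-M}$ of $2^{-r}/R(x;\omega)$.

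Let $P(y)=p(x)\pi(y\mid x)$ be the ensemble of extended samples, and let
$$\Gamma=\{y:|NP(y)-1|\le1/M\}.$$
Whenever $R$ is accurate, $y\in\Gamma$. Therefore
$$P(\Gamma)\ge1-\frac1{100M},\qquad|\Gamma|\le2N,\qquad 2^{-t-1}\le NP(y)\le2^t\ \text{ if }P(y)>0.\tag{1}$$

To *plant* $y$, put it at a uniformly random position of an $M$-tuple, and fill the other positions with independent samples from $P$. This device comes from Yao's hardness amplification [12]. We use it here to count strings. Call the planting *clean* if all $M-1$ fresh samples lie in $\Gamma$. By (1), this has probability at least $0.99$.

**Lemma 3** *Let $Z$ be a set of at most $\lambda N^M$ tuples. Suppose that for every $y$ in a set $J$, with probability at least $1/4$ the planting of $y$ is clean and lies in $Z$. Then*
$$|J\setminus\Gamma|\le15\lambda N/M.$$
*If $\lambda<1/3000$, the same bound holds for $|J|$.*

*Proof.* Let $J'\subseteq J$ satisfy $|J'\cap\Gamma|\le N/(100M)$. Some fresh sample lies in $J'\cap\Gamma$ with probability at most $0.02$. So for $y\in J'$, with probability at least $1/5$, the planting is clean, lies in $Z$, and has exactly one entry in $J'$.

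Such a tuple determines both $y$ and its position. Its probability is at most
$$\frac1M\Big(\frac{1+1/M}{N}\Big)^{M-1}\le\frac3{MN^{M-1}}.$$
Summing over $y\in J'$ gives $|J'|/5\le3\lambda N/M$. The choice $J'=J\setminus\Gamma$ proves the first claim.

If $|J|>N/(100M)$, we can take $J'$ of size $\lfloor N/(100M)\rfloor\ge N/(200M)$, which forces $\lambda\ge1/3000$. So for smaller $\lambda$ we may take $J'=J$. □

**Definition 4** *An* efficient cover *of $p$ is an efficient algorithm $Q$ with positive rational outputs, together with functions $q^-$ and $q^+$, such that:*

- *for each $x$, we have $q^-(x)\le Q(x)\le q^+(x)$ with probability at least $2/3$;*
- *$q^+$ is computable and $\sum_xq^+(x)=O(1)$;*
- *$q^-$ covers $p$ with order $\alpha$.*

Taking the median of independent runs makes the failure probability exponentially small.

**Lemma 4** *Every ensemble has an efficient cover.*

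*Proof.* We first cover $P$. Apply Lemma 1 to the ensemble $P^M$ of $M$ independent samples, obtaining $A$ and $a$. For integers $-\ell\le j\le t$ and $a<k\le t+\ell$, put $s=M\log N-j$. There are at most $M$ such pairs $(j,k)$.

Let $T_{j,k}$ be a test which accepts $y$ if the subroutine $A_{s,k}$ says yes on a planting of $y$ with probability at least $0.6$, and rejects $y$ if this probability is at most $0.4$.

Run all these tests on $y$. Let $G(y)=2^j/N$ for the largest $j$ at which some $T_{j,k}$ says yes, with $j=-\ell$ if there is none. Define $g^-(y)$ in the same way with "accepts" in place of "says yes", and $g^+(y)$ with "does not reject". Both are computable, by enumerating coins. With sufficient amplification, $g^-(y)\le G(y)\le g^+(y)$ holds with probability at least $0.99$.

*The total weight is bounded.* Let $J$ be the set of strings not rejected by $T_{j,k}$, and let $Z$ be the set of tuples not rejected by $A_{s,k}$. A planting of $y\in J$ is clean and lies in $Z$ with probability at least $0.4-0.01-0.01$. So Lemma 3 applies with $\lambda=7\cdot2^{-j}$.

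It gives $|J\setminus\Gamma|\le105\cdot2^{-j}N/M$, and the same bound for $|J|$ when $2^j>21000$. Each pair $(j,k)$ thus contributes weight at most $105/M$, apart from elements of $\Gamma$ with weight at most $21000/N$. The default weight $2^{-\ell}/N$ contributes at most $1$ in total. By (1),
$$\sum_yg^+(y)\le105+42000+1.\tag{2}$$

*The function $g^-$ covers $P$.* Fix an integer $k>a$, and let
$$\eta=2^{a+2}\,2^{-(\alpha-1)(k-a)}.$$
We may assume that $k$ is large enough for $2\eta<1/3000$. For each integer $i$ with $-t-1\le i\le t$, let
$$B_i=\{y:2^i\le NP(y)<2^{i+1},\ \ P(y)>2^{k+3}g^-(y)\}.$$

Suppose that $y\in B_i$. Put $j=i-k-2$ and $s=M\log N-j$. Then $2^{-\ell}\le Ng^-(y)<2^j$. It follows that $(j,k)$ is one of our pairs, and that $T_{j,k}$ does not accept $y$. Moreover, every clean planting of $y$ has $P^M$-probability at least
$$2^iN^{-M}(1-1/M)^{M-1}\ge2^{i-2}N^{-M}=2^{k-s}.$$

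Let $Z$ be the set of tuples of probability at least $2^{k-s}$ which $A_{s,k}$ does not accept. A planting of $y$ is clean and lies in $Z$ with probability at least $0.38$. By Lemma 1,
$$|Z|\le2^{s-\alpha(k-a)}=2^{-i}\eta\,N^M.$$
Apply Lemma 3 with $\lambda=2^{-i}\eta$. Either $B_i$ is disjoint from $\Gamma$, or $i\in\{-1,0\}$ and hence $\lambda<1/3000$. In both cases $|B_i|\le15\cdot2^{-i}\eta N/M$, so $P(B_i)\le30\eta/M$. There are at most $M$ values of $i$, and by (1) they account for the whole support. Therefore
$$P\big(P>2^{k+3}g^-\big)\le30\eta.\tag{3}$$
This includes the case $\alpha=\infty$, where $\eta=0$.

*From $P$ to $p$.* On input $x$, extend it to $y$ and output $Q(x)=G(y)/\pi(y\mid x)$. Consider the random variables $Q^\pm=g^\pm(y)/\pi(y\mid x)$. Let $q^+(x)=10\,\mathbb E[Q^+]$, and let $q^-(x)$ be the least value with $\Pr[Q^-\le q^-(x)]\ge0.1$. Then $q^-(x)\le Q(x)\le q^+(x)$ with probability at least $0.79$.

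The function $q^+$ is computable, and $\sum_xq^+(x)\le10\sum_yg^+(y)$ is bounded by (2). If $p(x)>2^kq^-(x)$, then with probability at least $0.1$ the extension of $x$ has $P(y)>2^kg^-(y)$. Hence
$$p(p>2^kq^-)\le10\,P(P>2^kg^-),$$
and (3) shows that $q^-$ covers $p$. □

**Lemma 5** *An efficient cover of $p$ gives a $b$-safe estimator $F$. For every $x$, with probability at least $1-2^{-|x|}$, it satisfies*
$$F(x)\ge K(x\mid n)-O(1),\qquad\text{and, if }b=2,\qquad F(x)\le-\log p_n(x)+O(1).\tag{4}$$
*The same holds for a single semimeasure, without the index.*

*Proof.* Choose $c_0\ge2$ such that $\Lambda(x)=2|x|+c_0\ge K(x\mid n)$. Let $\tilde Q$ be a median of runs of $Q$ which lies between $q^-(x)$ and $q^+(x)$ except with probability $2^{-\Lambda(x)}$. Let $F(x)$ be $\lceil-\log\tilde Q\rceil$, clipped to $[0,\Lambda(x)]$.

An error of $k$ bits is possible only if $k\le\Lambda(x)$, so failures of the median contribute at most $2^{-k}$ to its probability. When the median succeeds, the coding theorem for $q^+$ gives $F\ge K-O(1)$. We also have $F\le\max(0,1-\log q^-)$, and $-\log q^-$ is $b$-safe from above by Theorem 1. If $b=2$, then $p=O(q^-)$ everywhere, which gives the second bound in (4). □

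We can now prove the main result.

**Theorem 2** *Let $b\in(1,2]$ be computable. The following are equivalent:*

1. *Every ensemble has a $b$-safe estimator of $K$.*
2. *Every ensemble has a $b$-safe estimator of $K$ which satisfies (4) for every $x$, with probability at least $1-2^{-|x|}$.*
3. *There is a certifier of order $1/(1-\log b)$.*

*For no base above $2$ does statement 1 hold.*

*Proof.* Lemmas 4 and 5 give $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

Assume 1. For $n=\langle L,k\rangle$ with $1\le k\le L$, define a function $\psi_n$ on $L-k+1$ bits as follows. Delete everything up to and including the first $1$, and run $V(\cdot,L)$ on the rest for $L^2$ steps. Return the output if it has length $L$, and $\bot$ in every other case.

Let $p_n$ be the equal mixture of the uniform distribution on $\{0,1\}^L$ and the output distribution of $\psi_n$, with $\bot$ replaced by $0^L$. For other $n$ use a point mass. Every $k$-compressible string has $p_n(z)\ge2^{k-L-2}$.

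Let $F$ be a $b$-safe estimator for $p$, and let $D(z,k)$ say yes when $F(z)\ge L-d$. For uniform $z$,
$$\Pr[F(z)<L-d]\le\Pr[K(z\mid n)<L-d/2]+2c\,b^{-d/2}\le2^{-d/2}+2c\,b^{-d/2}.\tag{5}$$
For a large constant $d$ this is at most $1/6$. By Markov's inequality, $D$ accepts at least half of all strings.

Let $f(z)$ be the largest integer with $\Pr[F(z)\ge f(z)]>1/3$. This function is computable, and it is $b$-safe from above with constant $3c$. Let $E$ be the set of $k$-compressible strings that $D$ does not reject, and put $\nu=|E|/2^L$. On $E$ we have $f\ge L-d$. Theorem 1 therefore gives a constant $C\ge1$ with
$$\nu\,2^{k-2}\le p_n(E)\le C(\nu\,2^d)^\gamma.\tag{6}$$
So either $\nu=0$, or $\nu^{1-\gamma}\le2^{-(k-c')}$ with $c'=2+d+\log C$. For $k>c'$ this means $\nu\le2^{-\alpha(k-c')}$, which proves 3.

Finally, consider a safe estimator for the uniform distribution on $n$ bits, with any base $b>1$, and define $f$ as above. As in (5), some string has $f(z)\ge n-d$. The first such string has $K(z\mid n)=O(1)$. An error of $n-O(1)$ bits thus has probability at least $2^{-n}/3$, so $b\le2$. □

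A logarithmic slack can be exchanged for an arbitrarily small loss in the base.

**Lemma 6**† *If Definition 1 can be met with order $\alpha$ and slack $O(\log L)$, then there are certifiers with constant slack of every order $\alpha'\in(1,\alpha)$.*

We now return to the setting of [1], with no index and one approximation for a whole class. Call a model *$\tau$-bounded* if every run with output $x$ takes at most $\tau(|x|)$ steps. It may have runs that never halt.

**Theorem 3**† *If there is a certifier of order $\alpha$, then for every polynomial $\tau$ a single estimator is $b$-safe for $K(x)$ against all $\tau$-bounded models.*

*Conversely, there is one polynomially bounded model such that a $b$-safe estimator against it yields certifiers of every order in $(1,\alpha)$.*

*In particular, the polynomially bounded model classes have safe polynomial-time approximations if and only if a certifier of some order above $1$ exists.*

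**Corollary 1** *If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, the estimators of Theorems 2 and 3 exist for $b=2$ and can be made deterministic.*

*Proof.* Example 1 supplies the certifier. The hypothesis also gives pseudorandom generators which derandomize promise problems in BPP [17]. So a deterministic polynomial-time algorithm answers yes when $\Pr[F(x)\le j]\ge2/3$, and no when this probability is at most $1/3$. The least $j\ge0$ with answer yes obeys the bounds that $F$ obeys when the median in Lemma 5 succeeds. □

## 5 Approximating Information Distance

The information distance is $\mathrm{ID}(x,y)=\max[K(x\mid y),K(y\mid x)]$. The approximation in [1] is safe for independent strings and can be unsafe for dependent ones [1, Th. 5 and 6]. The numerator of the normalized compression distance [18] avoids this restriction, provided that its three code lengths are safe. In this section all complexities are conditional on $n$.

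**Theorem 4** *Suppose that a certifier of order $\alpha$ exists. Let $p$ be any ensemble of pairs. Let $F_{XY}$, $F_X$ and $F_Y$ be the estimators of Theorem 2 for $p$ and its marginals. Then*
$$F_{XY}(x,y)-\min[F_X(x),F_Y(y)]$$
*is a $b^{1/5}$-safe estimator of $\mathrm{ID}(x,y)$.*

*Proof.* Consider the three quantities
$$K(x,y)+\log p(x,y),\qquad K(y)+\log p(y),\qquad K(x\mid y)+\log p(x\mid y).$$
By the coding theorem, each is bounded above by a constant. By Kraft's inequality, each is below $-k$ with probability at most $2^{-k}$.

Since $p(x,y)=p(y)\,p(x\mid y)$, the difference $F_{XY}-F_Y-K(x\mid y)$ is a signed sum of these three quantities and the errors of $F_{XY}$ and $F_Y$. If it has size $k$, one of the five terms has size at least $k/5$. This has probability $O(b^{-k/5})$. The same holds with $x$ and $y$ exchanged, and the error of a maximum is at most the larger of the two errors. □

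## 6 Discussion

One number, $1/(1-\log b)$, governs $b$-safe approximation in both settings. For computable approximations it is the order of a cover, and for efficient approximations it is the order of a certifier. At $b=2$, an errorless test for a single time bound gives estimates between $K$ and $-\log p$ up to constants, for every string and with no derandomization assumption. The lower bound in (4) concerns unbounded $K$, so it does not subsume the results on time-bounded complexity in [6,7,9].

We have not shown that certifiers exist. They do if NP is easy on average, and by the proof of Lemma 2 they do not if one-way functions exist. We also leave open whether the different orders are equivalent. By Theorem 2, this is the question whether efficient safe approximation with one base can always be improved to the base $2$.

## A Appendix

### Estimating Typical Probabilities (Lemma 2)

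*Proof.* Take any polynomial-time generator from $m$ to $m^2$ bits. Apply Lemma 1 to its output ensemble, with $s=\lfloor m^2/2\rfloor$ and $k=s-m$. Every output has probability at least $2^{k-s}$. Since $\alpha>1$, we have $2^{s-\alpha(k-a)}<1$ for large $m$, so every output is accepted. All but $7\cdot2^s$ strings are rejected. The hypothesis of Fact 2 is therefore satisfied.

The rest is the hashing argument of [4,19]. Assume $\varepsilon\le1/12$, and write $W=2^tp(x)$ for the number of preimages of $x$ under $S$. Let $T$ be the least power of two above $t+\log(2/\varepsilon)$. Consider the function
$$(\sigma,i,h)\mapsto\big(S(1^n,\sigma),\ i,\ h,\ \text{the first $i$ bits of }h(\sigma)\big),$$
where $1\le i\le T$ and $h$ is an affine map from $t$ to $T$ bits. Take an inverter with failure probability at most $\varepsilon^2/T$.

Let $\theta_i(x)$ be the probability that it finds a preimage of $(x,i,h,v)$, for uniform $h$ and uniform $v\in\{0,1\}^i$. For each $h$, at most $W$ values of $v$ have a preimage, so $2^i\theta_i(x)\le W$ for every $i$.

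For $x$ in the support, choose $i$ with $W/\varepsilon\le2^i<2W/\varepsilon$. Let $e(x)$ be the failure probability of the inverter on true images, conditional on $x$ and this $i$. Its mean over $x\sim p$ is at most $\varepsilon^2$. So $e(x)\le\varepsilon$ except with probability $\varepsilon$.

A random preimage of $x$ shares its hash value with another preimage with probability at most $\varepsilon$. A pair $(h,v)$ with exactly one preimage has probability $\Pr(h)/W$ as a true image, and $\Pr(h)2^{-i}$ under the uniform distribution. Hence, for this $i$,
$$2^i\theta_i(x)\ge W\big(1-\varepsilon-e(x)\big).$$

By sampling, find estimates $\hat\theta_i$ which are all within $\varepsilon^2$ of $\theta_i(x)$, except with probability $\varepsilon$. Let $R$ be $\lceil\max_i2^i(\hat\theta_i-\varepsilon^2)\rceil$, clipped to $[1,2^t]$. With probability at least $1-2\varepsilon$ we get $(1-6\varepsilon)W\le R\le W$. Rescaling $\varepsilon$ completes the proof. □

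### Removing Logarithmic Slack (Lemma 6)

*Proof.* With logarithmic slack, the proof of Lemma 1 gives $a=O(\log(n+s+2))$. This suffices for the first paragraph of the previous proof, so Fact 2 applies.

Choose a constant $c_2$ such that, for $k\ge c_2\log(L+2)$, the given test accepts half of all strings and rejects all but $2^{L-\alpha'k}$ of the $k$-compressible ones. Use that test in this range.

For smaller $k\ge3$, take an inverter for the function $\psi_n$ from the proof of Theorem 2, with failure probability $\delta\le(L+2)^{-\alpha'c_2}\le2^{-\alpha'k}$. Say yes exactly when it finds no preimage of $z$.

All strings that are not $k$-compressible are accepted, and they form more than half of all strings. Each $k$-compressible string has probability at least $2^{k-L-1}$ under $\psi_n$. So the number of them that are not rejected is at most $3\delta\,2^{L-k+1}\le2^{L-\alpha'k}$. □

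### Safety for Model Classes (Theorem 3)

*Proof.* Fix a standard enumeration of machines. Let $p_i^\tau(x)$ be the probability that the $i$-th machine outputs $x$ within $\tau(|x|)$ steps, and put
$$\mu(x)=\sum_{1\le i\le|x|}2^{-i}p_i^\tau(x),\qquad w_n=\mu(\{0,1\}^n),\qquad v_n=w_n+(n+1)^{-2}.$$
Then $\sum_{n\ge1}v_n\le2$.

A *trial* at length $n$ picks each $i\le n$ with probability $2^{-i}$, and fails if none is picked. It runs machine $i$ for $\tau(n)$ steps and succeeds if the output has length $n$. Let $P_n$ be the distribution of the first success among $H=(n+1)^2$ trials, with default $0^n$. This is an ensemble. Since $(1-w_n)^H\le1/(1+Hw_n)$, for $|x|=n$ we have
$$P_n(x)\ge\mu(x)\sum_{j<H}(1-w_n)^j\ge\mu(x)/v_n.$$

Take an efficient cover $(Q_n,q_n^-,q_n^+)$ of this ensemble, amplified to success probability $0.9$. Using polynomially many trials, compute an estimate $\hat v>0$ which lies in $[v_n/2,2v_n]$ with probability at least $0.9$. On input $x$ of length $n\ge1$, output $\hat v\,Q_n(x)$. Give the empty string weight $1$.

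With probability at least $0.8$, the output lies between $q^-(x)=v_nq_n^-(x)/2$ and $q^+(x)=2v_nq_n^+(x)$. The function $q^+$ is computable and summable, and
$$\mu\big(\mu>2^kq^-\big)\le\sum_nv_n\,P_n\big(P_n>2^{k-1}q_n^-\big).$$
So we have an efficient cover of $\mu$, and Lemma 5 gives a $b$-safe estimator against $\mu$.

If machine $i$ is $\tau$-bounded, its distribution is at most $2^i\mu$ on strings of length at least $i$. On the finitely many shorter strings the error is bounded. The estimator is therefore $b$-safe against machine $i$.

For the converse, let $p$ be the ensemble in the proof of Theorem 2. Consider the model which reads a self-delimiting code of length $O(\log n)$ for $n$, samples $z\sim p_n$, and outputs $1^n0z$. It is polynomially bounded, and it chooses each $n$ with probability $\beta_n\ge1/\mathrm{poly}(n)$.

Given a $b$-safe estimator $F$ against this model, let $D(z,k)$ say yes when $F(1^n0z)\ge L-d$, where $n=\langle L,k\rangle$. Repeat the proof of Theorem 2, using Theorem 1 without the index. The bound (5) becomes
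$$2^{-d/2}+2c\,b^{-d/2}/\beta_n,$$
which is at most $1/6$ for a suitable $d=O(\log L)$. The bound (6) becomes
$$\beta_n\,\nu\,2^{k-2}\le C(\nu\,2^d)^\gamma.$$
Thus $D$ has order $\alpha$ and slack $O(\log L)$, and Lemma 6 applies.

The last assertion of the theorem follows, since any base or order above $1$ can be lowered to a computable one above $1$. □
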